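# Approximate Equilibria of Leader-Follower MDPs with Many Followers – Structured Dynamics and the Optimal Query Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *Leader-Follower Markov Decision Process* (LF-MDP), a leader sets the rewards of $n$ selfish followers who alone drive the system. When the followers are substitutable and have $k$ states each, the model reduces to $\Theta(n^{k-1})$ vectors of state counts. For fixed numbers of states and actions, we determine how many of these vectors must be examined to find an $\varepsilon$-equilibrium. We assume that followers move independently along a connected graph $G$, and that each edge, as well as staying in place, has probability at least $\alpha$ under some action. Bounded rewards and transition probabilities may otherwise depend arbitrarily on time and counts.

We obtain three results. First, for an explicit graph invariant $\lambda(G)$, a randomized algorithm needs only $n^{\lambda(G)}\mathrm{poly}(H,1/\varepsilon,1/\alpha,\log n)$ queries to the model at horizon $H$. This bound covers all *regular* counts, a set which play enters within $k-1$ steps with high probability. It is also a time bound when the effects of actions have fixed directions. Second, the exponent is optimal for every $G$, already for constant $\varepsilon$, logarithmic $H$ and inverse-polylogarithmic $\alpha$. Third, $\lambda(G)=(k-1)/2$ whenever some state is reachable from all others. For these graphs the cost is essentially the square root of the number of count vectors, and Lipschitz continuity of the model does not lower the exponent.

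## 1 Introduction

The LF-MDP framework [14] describes an authority, the *leader*, which acts on a dynamical system only through the incentives it gives to *followers*. Each agent maximizes its own expected total reward. The joint state space is exponential in the number $n$ of followers.

Sabbadin and Viet [12] showed that, for substitutable followers with $k$ states, it is enough to count the followers in each state. They gave a bound of order $n^{2k}$ for building a reduced model, and $n^{k+N_{Succ}}$ when each state has at most $N_{Succ}$ successors. Their exactness result is conditional on finding deterministic equilibria. They also proposed a state aggregation without a performance guarantee, suggested that simulation could remove the dependence on $n$, and left approximability open.

Behind these reductions is one question: *what is the best possible exponent of $n$, and how does it depend on the followers' dynamics?* Three kinds of dynamics illustrate the answer given here.

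- **Endemic disease:** herds cycle through $k$ health states. The exponent is $(k-1)/2$.
- **Epidemic with permanent immunity:** every individual can end in the same absorbing state. The exponent is again $(k-1)/2$.
- **Irreversible choice:** undecided firms adopt one of $k-1\ge2$ technologies forever. The exponent is $k-2$.

In this article, we determine the exponent of the number of queries needed for an approximate equilibrium, for every connected transition graph. We require that the allowed moves, including staying in place, have probabilities bounded below. We do not require smoothness, deterministic equilibria or a short horizon.

Section 2 gives the model and the precise statements. Section 3 shows that the next count has few distinguishable distributions. Section 4 aggregates these distributions to compute equilibria, and discusses earlier work. Section 5 proves the matching lower bound. Section 6 applies the results to the animal health model of [12].

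## 2 The Leader-Follower MDP model

### 2.1 Definition of the model

#### 2.1.1 States, actions, transitions and rewards

There are $n\ge3$ followers, with states in $S=\{1,\dots,k\}$, $k\ge2$, and actions in $A^F=\{0,\dots,p-1\}$. The leader has a finite action set $A^L$. The *count* of a joint state $\sigma=(s_1,\dots,s_n)$ is the vector $c$ with $c_h=|\{i:s_i=h\}|$. The set of counts is $\Sigma^L$. We write $c(U)=\sum_{h\in U}c_h$, and $\mathbf 1_h$ for a unit vector.

At each time $t=1,\dots,H$, the leader observes $\sigma$ and chooses $a^L$. The followers observe both and choose their actions independently. A follower in state $h$ playing $a$ receives $r^F_t(h,c,a^L,a)$ and moves, independently of the others, according to $P_t(\cdot|h,a,c)$. The leader receives
$$\frac1n\sum_{i=1}^n r^L_t(s_i,c,a^L,a_i).$$
Both reward functions take values in $[0,1]$. This is the product form of [12, Example 1], with arbitrary dependence on $t$ and $c$.

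#### 2.1.2 Equilibrium policies

A joint policy $\Delta$ consists of Markovian policies $\delta^L_t(\cdot|\sigma)$ and $\delta^F_{t,i}(\cdot|\sigma,a^L)$.

**Definition 1 ($\varepsilon$-equilibrium)** *$\Delta$ is an $\varepsilon$-equilibrium if no agent can raise its expected remaining reward by more than $\varepsilon$ by changing its own policy. This is required of the leader at every $(t,\sigma)$, and of each follower at every $(t,\sigma,a^L)$.*

Deviations are those of single followers in the original $n$-follower game.

### 2.2 Structured dynamics of followers

Let $G$ be a directed graph on $S$ without loops. Throughout, $G$ is connected when orientations are ignored, and components and spanning trees are understood in that sense. Let $S_h$ consist of $h$ and its out-neighbours, and let $N_{Succ}=\max_h|S_h|$. An edge $e=(h,h')$ has *tail* $h$ and vector $u_e=\mathbf 1_{h'}-\mathbf 1_h$.

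**Definition 2 (Structured dynamics)** *The model is $(G,\alpha)$-structured if, for all $t,h,c$, every $P_t(\cdot|h,a,c)$ is supported on $S_h$, and*
$$\max_a P_t(h'|h,a,c)\ge\alpha\qquad\text{for all }h'\in S_h.$$
*It has fixed directions if every difference $P_t(\cdot|h,a,c)-P_t(\cdot|h,0,c)$ is a multiple of a vector in a known finite set $\mathcal U$ of zero-sum vectors, independent of $n$.*

Individual actions may have deterministic effects. Fixed directions allow the strength of an action to depend arbitrarily on $c$.

For nonempty $J\subseteq S$, put $N(J)=\bigcup_{h\in J}S_h$. Let $w(J)$ be the number of components of the graph on $N(J)$ formed by the edges with tails in $J$. Call $J$ *closed* if $N(J)=J$.

**Definition 3 (Exponents of $G$)**
$$f(J)=\frac{|N(J)|+w(J)}2-1,\qquad \lambda(G)=\max_{J\text{ closed}}f(J),\qquad \lambda^*(G)=\max_{J}f(J).$$

Since $G$ is connected, $\frac{k-1}2=f(S)\le\lambda(G)\le\lambda^*(G)\le k-\frac32$.

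**Proposition 1** *If some state is reachable from every state, then $\lambda(G)=(k-1)/2$. If $N_{Succ}\le N$ with $N\ge3$, then*
$$\lambda(G)\le(k-1)\frac{N-2}{N-1},$$
*with equality for out-trees whose internal vertices all have $N-1$ children. In particular, $N_{Succ}\le3$ implies $\lambda(G)=(k-1)/2$.*

**Proof:** In the first case every closed set is connected, so $f(J)=(|J|-1)/2$.

For the second claim, let $J$ be closed and $i=k-|J|$. From $w(J)\le|J|$ we get $f(J)\le k-1-i$. At most $(N-1)i$ edges have tails outside $J$, and they connect $i$ vertices and $w(J)$ components. Hence $w(J)+i-1\le(N-1)i$, which gives $f(J)\le(k-1+(N-3)i)/2$. Use the first bound when $i\ge(k-1)/(N-1)$ and the second otherwise. For the out-trees, the set of leaves attains the bound. □

### 2.3 Computational complexity results

A *query* at $(t,c)$ returns all the rewards and individual transition probabilities at $(t,c)$. We treat $G$, $p$, $|A^L|$ and $\mathcal U$ as constants. The notation $\tilde O$ hides a factor polynomial in $H$, $1/\varepsilon$, $1/\alpha$ and $\log n$, whose degree depends on these constants. Operations on reals and binomial draws have unit cost.

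A policy has too many entries to be written out within our bounds, so it is evaluated on request.

**Theorem 1 (Upper bound)** *Let the model be $(G,\alpha)$-structured, let $0<\varepsilon<1$, and put $\lambda=\lambda(G)$. There is a randomized algorithm whose random draws determine a joint policy $\Delta$ that is an $\varepsilon$-equilibrium with probability at least $1-1/n$. The leader's policy is a deterministic function of $(t,c)$, and a follower's policy depends only on $(t,c,a^L)$ and its own state. There is an explicit set $B\subseteq\Sigma^L$ of regular counts with the following properties.*

1. *$B$ contains every $c$ with $\min_hc_h\ge\varepsilon n$. Under $\Delta$, with probability at least $1-\varepsilon$, all counts are regular from $k-1$ steps after the start, and from the start itself if the initial count is regular.*
2. *Evaluating $\Delta$ at any $D$ pairs $(t,c)$ with $c\in B$ takes $\tilde O(n^\lambda)+D$ queries in total.*
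3. *The time is $\tilde O(n^\lambda+D)$ with fixed directions, and $\tilde O(n^{2\lambda}+Dn^\lambda)$ in general.*
4. *At arbitrary counts, the same bounds hold with $\lambda^*(G)$ in place of $\lambda$.*

**Theorem 2 (Lower bound)** *For every connected $G$ there is $\varepsilon_0>0$ such that, for all large $n$, the following holds. There are a joint state $\sigma^1$ with at least $\varepsilon_0n$ followers in each state, and a family of time-dependent $(G,\alpha)$-structured models with two actions per agent, fixed directions, $H=O(\log n)$ and $\alpha=\Omega(\log^{-2}n)$. Each model has a deterministic exact equilibrium. Any algorithm that, on each model, returns with probability at least $2/3$ the distribution $\delta^L_1(\cdot|\sigma^1)$ of some $\varepsilon_0$-equilibrium needs*
$$n^{\lambda(G)}/(\log n)^{O(1)}$$
*queries in the worst case.*

*The same holds with exponent $(k-1)/2$ for a family whose transition probabilities are $O(1)$-Lipschitz, and whose rewards are $O(\log^3n)$-Lipschitz, as functions of $c/n$.*

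Table 1 summarizes these results.

**Table 1.** Optimal exponent of $n$ for queries at regular counts. The exponent of $|\Sigma^L|$ is $k-1$.

| Connected graph $G$ | Exponent |
|---|---|
| Arbitrary | $\lambda(G)$ |
| Some state reachable from all states | $(k-1)/2$ |
| $N_{Succ}\le3$ | $(k-1)/2$ |
| Out-tree, $N-1\ge2$ children per internal vertex | $(k-1)(N-2)/(N-1)$ |
| One source and $k-1\ge2$ absorbing states | $k-2$ |

For $k\ge4$, the last graph is harder than the complete graph. Removing transitions can therefore raise the exponent, and the lower bound $\alpha$ in Definition 2 cannot be dropped.

## 3 Exploiting problem structure to count transition distributions

Fix a sufficiently large constant $C$ and set
$$\eta=\frac{\varepsilon}{CH^2},\qquad\theta=\alpha\eta,\qquad K=\lceil\theta^{-8}\ln^4n\rceil,\qquad\gamma=\frac\eta K.$$
Our followers will play every action with probability at least $\eta$. A follower in state $h$ then moves according to a distribution $q_h$ on $S_h$ whose entries are all at least $\theta$. Call such a family $q=(q_h)$ *admissible*. The next count is a sum of independent multinomial vectors,
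$$X(c,q)=\sum_h\mathrm{Mult}(c_h,q_h).$$
Given that one particular follower moves from $g$ to $g'\in S_g$, it is $X(c-\mathbf 1_g,q)+\mathbf 1_{g'}$.

### 3.1 Regular counts

Let $U_i(h)$ be the set of states from which $h$ can be reached by at most $i$ edges, and let $U(h)=U_{k-1}(h)$.

**Definition 4 (Regular count)** *A count $c$ belongs to $B$ if, for all $h$ and $0\le i\le k-1$,*
$$c(U_i(h))\ge(\theta/2)^{k-1-i}\,c(U(h))-K.\tag{1}$$

Thus no state is much less populated than the states upstream of it. Every count with $\min_hc_h\ge\varepsilon n$ is regular, since $\theta/2\le\varepsilon$.

**Proposition 2** *Let $q$ be admissible, and let $c'$ be $X(c,q)$ or $X(c-\mathbf 1_g,q)+\mathbf 1_{g'}$. With probability at least $1-\eta$, $c'$ satisfies (1) at every $(h,i)$ such that $c$ satisfies it at $(h,i+1)$.*

**Proof:** Put $N=c(U_{i+1}(h))$. Each follower in $U_{i+1}(h)$, except possibly the particular one, lands in $U_i(h)$ with probability at least $\theta$. Therefore
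$$c'(U_i(h))\ge(\theta N-K)/2$$
except with probability $e^{-(K-1)/8}$. This is trivial if $\theta N\le K$, and follows from Chernoff's bound otherwise.

No edge enters $U(h)$ from outside, so $c'(U(h))\le c(U(h))$. Substituting (1) for $N$ gives the required inequality. A union bound concludes, since $k^2e^{-(K-1)/8}\le\eta$. □

Inequality (1) always holds at $i=k-1$, and $H\eta\le\varepsilon$. This proves Theorem 1(1).

### 3.2 Shapes and translations

We now approximate each transition distribution by a translate of one of $\tilde O(1)$ reference distributions.

Call state $h$ *large* at $c$ if $c_h\ge K$, and *small* otherwise. For small $h$, put $\tilde c_h=c_h$. For large $h$, let $\tilde c_h$ be the greatest number of the form $\lceil K(1+\gamma)^j\rceil$, $j\ge0$, not exceeding $c_h$. Then $\tilde c_h\le c_h\le(1+\gamma)\tilde c_h$.

Fix a set of $\tilde O(1)$ admissible families that is $\gamma$-dense, in the maximum norm, among all admissible families. A *shape* is a pair $s=(\tilde c,\tilde q)$, where $\tilde c$ is a rounded count and $\tilde q$ belongs to this set. There are $\tilde O(1)$ shapes.

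The pair $(c,q)$ *fits* $s$ if $c$ rounds to $\tilde c$, $q$ is admissible and $\|q-\tilde q\|_\infty\le(p+1)\gamma$. Its *offset* is
$$d(c,q)=\sum_{h\text{ large}}(c_hq_h-\tilde c_h\tilde q_h).$$
For an edge $e$ with tail $h$, put $\ell_e=\lfloor\theta^2\sqrt{\tilde c_h}\rfloor\ge1$ if $h$ is large, and $\ell_e=1$ otherwise. Define the sum of segments
$$Z_s=\sum_{e\text{ with large tail}}[-\ell_e,\ell_e]\,u_e.$$
The next proposition says that displacements in $Z_s$ are hidden by the followers' own randomness.

**Proposition 3** *Let $(c,q)$ fit $s$, and let $v\in\mathbb Z^k$ satisfy $v-d(c,q)\in Z_s$. Then*
$$d_{TV}\big(X(c,q),\,X(\tilde c,\tilde q)+v\big)=O(\eta).$$
*If $c_g\ge1$, the same bound holds between $X(c-\mathbf 1_g,q)$ and $X(\tilde c-\mathbf 1_g,\tilde q)+v$.*

We use two known facts, in fixed dimension.

- Consider a sum of at most $n$ independent random vectors, each equal to zero or a unit vector, whose covariance has least eigenvalue $\Lambda$. Its total variation distance from the Gaussian with the same mean and covariance, rounded to the nearest integer vector, is $O(\Lambda^{-1/6}\log^{2/3}n)$ ([15, Theorem 4], restated in [5, Theorem 6]).
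- Two Gaussians with means $\mu,\mu'$ and covariances $\Gamma,\Gamma'\succeq\Lambda I$ are at total variation distance $O(\|\mu-\mu'\|/\sqrt\Lambda+\|\Gamma-\Gamma'\|/\Lambda)$, by Pinsker's inequality.

**Proof:** The hypothesis gives
$$v=\sum_{h\text{ large}}(c_h-\tilde c_h)\mathbf 1_h+\sum_{e\text{ with large tail}}\phi_eu_e,$$
where, for $e=(h,h')$, the real number $\phi_e$ is within $\ell_e$ of $c_hq_h(h')-\tilde c_h\tilde q_h(h')$. The second sum is an integer vector. By the integrality theorem for flows [13], each $\phi_e$ can be rounded up or down without changing that sum.

Group the terms by tail. This gives $v=\sum_{h\text{ large}}v^h$, where $v^h$ is an integer vector supported on $S_h$ with coordinate sum $c_h-\tilde c_h$. It suffices to compare the independent summands one state at a time.

For small $h$, the two multinomials have the same number of trials. Their distance is $O(K\gamma)=O(\eta)$.

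For large $h$, compare $\mathrm{Mult}(c_h,q_h)$ with $\mathrm{Mult}(\tilde c_h,\tilde q_h)+v^h$. They coincide if $S_h=\{h\}$. Otherwise they have the same total, so we may delete coordinate $h$. For a vector $z$ indexed by $S_h$ with $z_h=0$,
$$\mathrm{Var}_{h'\sim q_h}(z_{h'})\ge\sum_{h'\ne h}q_h(h)q_h(h')z_{h'}^2\ge\theta^2\|z\|_2^2,$$
and likewise for $\tilde q_h$. Both covariances are therefore at least $\Lambda I$, with $\Lambda=\theta^2(\tilde c_h-1)$. The means differ by $O(\theta^2\sqrt{\tilde c_h})$ and the covariances by $O(\gamma\tilde c_h)$. Integer translations commute with rounding, so the two facts bound the distance by
$$O\big((\theta^2K)^{-1/6}\log^{2/3}n+\theta+\gamma/\theta^2\big)=O(\eta).$$

Removing one trial from both sides changes the difference of the means by $O(1)$ and preserves all these estimates. □

### 3.3 The number of translations

**Proposition 4** *For every shape $s$ there is a set $\mathcal N_s\subset\mathbb Z^k$ such that every $(c,q)$ fitting $s$ has some $v\in\mathcal N_s$ with $v-d(c,q)\in Z_s$. It can be listed in time $\tilde O(|\mathcal N_s|)$, and $|\mathcal N_s|=\tilde O(n^{\lambda^*(G)})$. If some regular count rounds to $\tilde c$, then $|\mathcal N_s|=\tilde O(n^{\lambda(G)})$.*

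**Proof:** *Construction.* Give each edge with tail $h$ the weight $\tilde c_h$, and take a spanning tree $T$ of maximum weight. The vectors $u_e$, $e\in T$, form a basis of the lattice of integer vectors with sum zero.

All offsets lie in the convex set
$$\Omega=\Big\{v:\ \sum_hv_h=n-\sum_h\tilde c_h,\quad|v_h|\le2k\max_{g:\,h\in S_g}\tilde c_g\ \ \forall h\Big\}.$$
Choose an integer origin in its hyperplane, and use the coordinates $(z_e)_{e\in T}$ given by the basis. Tile the hyperplane by the boxes $z_e\in[j_e\ell_e,(j_e+1)\ell_e)$, $j_e\in\mathbb Z$. Let $\mathcal N_s$ be the set of lower corners of the tiles meeting $\Omega$. By convexity, these tiles form a connected graph when tiles with touching closures are adjacent. A graph search lists them.

*Covering.* An offset is an integer vector plus a real combination of edges with large tails. Since $T$ has maximum weight, each such edge is a combination of tree edges with large tails. The coordinates of an offset on the other tree edges are thus integers. The corner of its tile differs from it only on edges with large tails, and by less than $\ell_e$ on each. The difference lies in $Z_s$.

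*Counting.* Take any numbers $\omega_h\le n$ such that
$$\max(1,\tilde c_h)\le\omega_h\le\tilde O(1)\max(1,\tilde c_h).\tag{2}$$
Put $\hat\omega_h=\max\{\omega_g:h\in S_g\}$, and let $h^*$ maximize $\hat\omega_h$. Every edge $e$ incident to $h$ has $\ell_e\le\hat\omega_h$. Hence all the selected tiles lie in $\{|v_h|\le3k\hat\omega_h\ \forall h\}$.

Measure volume using the coordinates $v_h$, $h\ne h^*$. A tile has volume $\prod_{e\in T}\ell_e$. The tree $T$ also has maximum weight after any nondecreasing change of the weights. So (2) gives
$$|\mathcal N_s|\le\tilde O(1)\ \frac{\prod_{h\ne h^*}\hat\omega_h}{\max_{T'}\prod_{e\in T'}\sqrt{\omega_{\mathrm{tail}(e)}}},\tag{3}$$
where $T'$ ranges over spanning trees.

For $1\le z\le\max_h\omega_h$, let $J_z=\{h:\omega_h\ge z\}$. Exactly $|N(J_z)|-1$ factors of the numerator are at least $z$. By the greedy algorithm, an optimal $T'$ has exactly $|N(J_z)|-w(J_z)$ edges with tails in $J_z$. Writing $\ln\omega=\int_1^\omega dz/z$, the logarithm of the fraction in (3) is
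$$\int_1^{\max_h\omega_h}\Big(|N(J_z)|-1-\frac{|N(J_z)|-w(J_z)}2\Big)\frac{dz}z=\int_1^{\max_h\omega_h}f(J_z)\,\frac{dz}z.\tag{4}$$
Taking $\omega_h=\max(1,\tilde c_h)$ bounds (4) by $\lambda^*(G)\ln n$.

If a regular count $c$ rounds to $\tilde c$, take instead $\omega_h=\max(1,c(U(h)))$. Inequality (1) at $i=0$ gives (2). Along an edge $(h,h')$ we have $U(h)\subseteq U(h')$, so every $J_z$ is closed. Then (4) is at most $\lambda(G)\ln n$. □

## 4 Aggregation of transition distributions

Rewards at neighbouring counts may be unrelated, so we do not give these counts a common policy. We tabulate expected continuation values for each shape and translation. The game at a given count is then solved from the tables and one query.

### 4.1 Stage games

The algorithm defines estimates $\hat V^L_t(c)$ and $\hat V^F_t(h,c)$ in $[0,H+1-t]$, starting from $\hat V_{H+1}=0$. They are computed only when needed. We set $\hat V^F_t(h,c)=0$ if $c_h=0$.

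Fix $(t,c,a^L)$. A *profile* $x=(x_h)$ gives a distribution on $A^F$ for each state. It induces $q_h(x)=\sum_ax_h(a)P_t(\cdot|h,a,c)$. Its *forecast* $y(x)$ is the vector with components
$$y^L=E\,\hat V^L_{t+1}\big(X(c,q(x))\big),\qquad y^F_{h,h'}=E\,\hat V^F_{t+1}\big(h',X(c-\mathbf 1_h,q(x))+\mathbf 1_{h'}\big),$$
for $c_h\ge1$ and $h'\in S_h$. For any vector $y$ with these indices, define
$$Q(h,a;y)=r^F_t(h,c,a^L,a)+\sum_{h'}P_t(h'|h,a,c)\,y^F_{h,h'},$$
$$\mathrm{reg}(x,y)=\max_{h:\,c_h\ge1}\Big[\max_aQ(h,a;y)-\sum_ax_h(a)Q(h,a;y)\Big].$$
These expressions include a follower's own effect on the next count, which can matter in a small state.

### 4.2 Solution algorithm

#### 4.2.1 Tables

There is one table for each time $t$, shape $s$ and domain $\mathcal D\in\{B,\Sigma^L\}$. Let $\hat V^{\mathcal D}_{t+1}$ agree with $\hat V_{t+1}$ on $\mathcal D$ and vanish at all other integer vectors. For each $v\in\mathcal N_s$, estimate
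$$E\,\hat V^{L,\mathcal D}_{t+1}\big(X(\tilde c,\tilde q)+v\big)\quad\text{and}\quad E\,\hat V^{F,\mathcal D}_{t+1}\big(h',X(\tilde c-\mathbf 1_h,\tilde q)+v+\mathbf 1_{h'}\big)$$
by averaging independent samples, for all $h$ with $\tilde c_h\ge1$ and all $h'\in S_h$. Round the averages down to multiples of $\eta H$. The resulting vector is the *label* of $v$. There are $\tilde O(1)$ possible labels.

Given the samples of all later tables, $\hat V_{t+1}$ is a fixed function. All tables together contain $\tilde O(n^k)$ averages. By Hoeffding's inequality and a union bound, $\tilde O(1)$ samples per average make all of them accurate to $\eta H$ with probability at least $1-1/n$. Call this event $\mathcal E$.

#### 4.2.2 Policy computation

Use the numbers $x_h(a)$, $a\ge1$, as coordinates of a profile. Cover the set of profiles having all probabilities at least $2\eta$ by $\tilde O(1)$ boxes of side $\gamma$, each meeting this set. Since $p\gamma\le\eta$, every profile in these boxes has all probabilities at least $\eta$.

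Given $(t,c)$, query the model. Put $\mathcal D=B$ if $c$ is regular, and $\mathcal D=\Sigma^L$ otherwise. For each box $\Xi$, fix a corner $x^\Xi$ and a shape $s=(\tilde c,\tilde q)$ with $\|\tilde q-q(x^\Xi)\|_\infty\le\gamma$. Then $(c,q(x))$ fits $s$ for every $x\in\Xi$. Write $d(x)$ for its offset, which is affine in $x$.

On $\mathcal E$, there is a constant $C_0$, independent of $C$, such that in the table $(t,s,\mathcal D)$,
$$x\in\Xi,\quad v\in\mathcal N_s,\quad v-d(x)\in Z_s\quad\Longrightarrow\quad\|\mathrm{label}(v)-y(x)\|_\infty\le C_0\eta H.\tag{5}$$
Indeed, sampling and rounding cost $2\eta H$. Changing the distribution costs $O(\eta H)$ by Proposition 3. Restricting to $\mathcal D$ costs at most $\eta H$ by Proposition 2.

For each leader action $a^L$, proceed as follows.

1. List the pairs $(\Xi,y)$ of a box and a possible label with $\mathrm{reg}(x^\Xi,y)\le(2p+2C_0+2)\eta H$.
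2. For each pair, search its table for a point $v$ with label $y$ in the polytope $d(\Xi)+Z_s$.
3. At the first success, find $x\in\Xi$ with $v-d(x)\in Z_s$ by a linear program of constant size, and retain $(x,y)$. If all searches fail, retain the uniform profile and $y=0$.

After $a^L$, followers in state $h$ play $x_h$. The leader chooses an action maximizing
$$\sum_h\frac{c_h}n\sum_ax_h(a)\,r^L_t(h,c,a^L,a)+y^L.$$
This maximum is $\hat V^L_t(c)$. For the chosen action and $c_h\ge1$, set $\hat V^F_t(h,c)=\sum_ax_h(a)Q(h,a;y)$.

All choices follow fixed deterministic rules. The samples therefore determine a single policy $\Delta$ at all states, whatever the order of evaluation.

### 4.3 Correctness and complexity

**Proposition 5** *On $\mathcal E$, the policy $\Delta$ is an $\varepsilon$-equilibrium.*

**Proof:** Changing $y$ by $b$ in the maximum norm changes $\mathrm{reg}$ by at most $2b$. Moving $x$ within a box changes it by at most $2p\gamma H\le2\eta H$.

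*A search succeeds.* The forecast is continuous in $x$. Apply Kakutani's theorem to best responses restricted to probabilities at least $2\eta$. This gives a profile $x^*$ with $\mathrm{reg}(x^*,y(x^*))\le2p\eta H$. Let $\Xi$ contain $x^*$. Proposition 4 gives $v\in\mathcal N_s$ with $v-d(x^*)\in Z_s$. By (5), the pair $(\Xi,\mathrm{label}(v))$ is listed in step 1, and $v$ answers its search.

By (5) again, the retained pair satisfies
$$\|y-y(x)\|_\infty\le C_0\eta H,\qquad\mathrm{reg}(x,y)\le(2p+2C_0+4)\eta H.\tag{6}$$

*Errors add over time.* When the other agents follow $\Delta$, the leader faces an MDP with state $c$, and a follower faces an MDP with state $(h,c)$. Let $\rho_t$ be the largest difference between $\hat V_t$ and either the value of $\Delta$ or the best-response value, over agents and states. Then $\rho_{H+1}=0$.

Fix any $a^L$. For a follower playing $a$, the value of continuing with $\Delta$ and the value of continuing optimally are both within $\rho_{t+1}+C_0\eta H$ of $Q(h,a;y)$. By (6), its value under $\Delta$ and its best-response value are both within $\rho_{t+1}+O(\eta H)$ of $\sum_ax_h(a)Q(h,a;y)$.

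The same comparison holds for each action of the leader, who maximizes the estimated value. Hence $\rho_t\le\rho_{t+1}+O(\eta H)$. Every gain in Definition 1 is thus $O(\eta H^2)$, which is at most $\varepsilon$ for $C$ large enough. □

**Proposition 6** *The algorithm satisfies the bounds of Theorem 1(2)–(4).*

**Proof:** Build each table when it is first needed, and store it. A regular count uses only tables with domain $B$. Such a table evaluates $\hat V_{t+1}$ only at regular counts. So evaluations at regular counts lead to $\tilde O(1)$ tables, each with $\tilde O(n^\lambda)$ entries by Proposition 4.

Each entry uses $\tilde O(1)$ samples. Each sample, and each of the $D$ requested evaluations, takes at most one query and $\tilde O(1)$ searches. This proves the query bound. Searching by a scan of the table gives the general time bound.

Now assume fixed directions. The polytope $d(\Xi)+Z_s$ is a translate of a sum of segments with directions in $\mathcal U\cup\{u_e\}$. This fixed set spans the zero-sum space. Within that space, take the two unit normals to each hyperplane spanned by these directions. They form a fixed finite set $\mathcal W$.

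In the hyperplane containing $\mathcal N_s$, the polytope is described by the inequalities
$$\langle\nu,v\rangle\le\max_{z\in d(\Xi)+Z_s}\langle\nu,z\rangle,\qquad\nu\in\mathcal W.$$
This holds when every direction has a segment of positive length, because each facet is then spanned by segment directions. The general case follows by letting lengths decrease to zero. Each right-hand side takes constant time to compute.

For each label, store its points under the map $v\mapsto(\langle\nu,v\rangle)_{\nu\in\mathcal W}$. Step 2 becomes an orthogonal range search in fixed dimension. On $M$ points, a range tree is built in time $M\log^{O(1)}M$ and finds a point of a given range, if there is one, in time $\log^{O(1)}M$ [2]. This gives the time $\tilde O(n^\lambda+D)$.

For arbitrary counts, the same argument applies with the bound $\tilde O(n^{\lambda^*(G)})$ on table sizes. □

This completes the proof of Theorem 1.

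### 4.4 Connection with earlier work

Tabulating expected continuation values is the post-decision method of approximate dynamic programming [10], and evaluating values at random states follows Rust [11]. Sparse sampling in MDPs and stochastic games [8, 9] avoids dependence on the number of states, at a cost exponential in the horizon.

The closest precedent for a square-root reduction is due to Zhang and Gurvich [17]. They reduce a single-agent MDP with $N$ states to about $\sqrt N$ representative states, under smoothness and scaling conditions on its transition moments. Theorem 1 concerns equilibria and needs no smoothness. Theorem 2 shows that the square root is the right answer only for some graphs.

Covers of count distributions were used for static anonymous games by Daskalakis and Papadimitriou [6]. Separating a Gaussian part from a small remainder, as in Proposition 3, is also central to [5]. The covers in [5] have polynomial factor $n^{k^2}$, and any cover of all count distributions has size $\Omega(n^{k-1})$. Our additions are the graph-dependent count (4), its use across time through regular counts, the range search, and the matching lower bound.

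Mean-field approximations remove $n$ under other hypotheses, such as Lipschitz data and policies [4] or a short horizon [7]. Their error can grow exponentially with the horizon [16]. Subsampling of agents has been analysed for cooperative games with restricted policies [1].

## 5 Optimality of the exponent

We prove Theorem 2 by hiding a reward behind one sequence of leader actions, in the manner of the lower bounds of [3, 8]. The difficulty is to store $\lambda(G)\log_2n-O(\log\log n)$ bits in a noisy count using only the edges of $G$.

Inside a populated component of a closed set $J$, noise limits the resolution to about $\sqrt n$. The totals of different components are disturbed only by followers outside $J$. We empty the outside gradually, and adjust these totals more finely as it empties.

In this section, $L=\ln n$, $n$ is large, and implicit constants depend only on $G$.

### 5.1 Coordinates and reference trajectory

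Let $J$ be a closed set with $f(J)=\lambda(G)$, and let $I=S\setminus J$. Since $f(J)>0$, we have $|J|\ge2$. Every state can reach $J$. Otherwise, the states that cannot would form a closed set with no edge to or from $J$, and adding them to $J$ would increase $f$.

Take a spanning forest $F$ of the graph induced on $J$. It has $j_0=|J|-w(J)$ edges. Extend it to a spanning tree $T$ of $G$. The added edges have tails in $I$. Choose roots $o_1,\dots,o_{w(J)}$ in the components of $J$.

Let $g_1,\dots,g_{k-1}$ be the basis of the zero-sum space consisting, in order, of

- the vectors $u_e$, $e\in F$;
- the vectors $\mathbf 1_{o_i}-\mathbf 1_{o_1}$, $i\ge2$;
- the vectors $\mathbf 1_h-\mathbf 1_{o_1}$, $h\in I$.

Write $z_j(v)$ for the coordinates in this basis. Two facts follow directly.

**(a)** A move of a follower in $J$ changes only coordinates $j\le j_0$.

**(b)** In the expansion of $v$ on the edges of $T$, the coefficients of edges with tails in $I$ depend only on the $z_j(v)$ with $j>j_0$.

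For each edge with tail in $I$, choose a walk that starts with this edge and continues by a shortest path to $J$. Let $\phi_e$ be the total number of uses of $e$. Then $1\le\phi_e\le k^3$ for edges with tails in $I$. The net outflow of $\phi$ at $h\in I$ is $d_h=|S_h|-1\ge1$.

Put
$$R=2k^4,\qquad\kappa=1-2^{-1/R},\qquad M_t=\frac n{2k^2}\,2^{-(t-1)/R},\qquad\tau_t=\frac{M_t}{L^3}.$$
Let $H=O(L)$ be the last time with $\tau_t\ge L^5$. Define reference flows by $b_{t,e}=\kappa M_t\phi_e$ for tails in $I$, and $b_{t,e}=n/L^2$ for tails in $J$.

Let $\mu_1(h)=d_hM_1$ on $I$, and spread the remaining mass, which is at least $n/2$, evenly over $J$. Set $\mu_{t+1}=\mu_t+\sum_eb_{t,e}u_e$. For $t\le H$,
$$\mu_t(h)=d_hM_t\quad(h\in I),\qquad\mu_t(h)\ge\frac n{2k}-O(n/L)\quad(h\in J).$$
Choose $\sigma^1$ with count within $O(1)$ of $\mu_1$. Each of its states holds $\Omega(n)$ followers.

### 5.2 Storing the leader's actions

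All actions are in $\{0,1\}$. Define resolutions
$$\tau_{t,j}=\max(\tau_t,L\sqrt n)\quad(j\le j_0),\qquad\tau_{t,j}=\tau_t\quad(j>j_0).$$
Step $t<H$ *writes on* coordinate $j\le|J|-1$ if $t\equiv j\pmod R$ and $\tau_{t,j}=\tau_t$. In that case put $\xi_t=\tau_tg_j$. At other steps put $\xi_t=0$. Step 1 is a writing step.

A *codeword* at time $t$ is a vector $\zeta=\sum_{t'<t}a^L_{t'}\xi_{t'}$. It is supported on $J$ and has norm $O(n/L^3)$. Its *cell* is
$$\{c:\ |z_j(c-\mu_t-\zeta)|\le\tau_{t,j}/4\ \ \forall j\}.$$
Successive digits on one coordinate are halved. Different choices at the writing steps therefore give codewords that differ, in some coordinate $j$, by at least the last digit written there. That digit is at least $\tau_{t,j}$, so the cells are disjoint.

At time $H$, each coordinate $j\le j_0$ takes $\sqrt n/L^{O(1)}$ values. Each of the next $w(J)-1$ coordinates takes $n/L^{O(1)}$ values. The number of final codewords is
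$$W=n^{j_0/2+w(J)-1}/L^{O(1)}=n^{f(J)}/L^{O(1)}.\tag{7}$$

For $t<H$ and $c$ in the cell of $\zeta$, expand
$$a\,\xi_t-(c-\mu_t-\zeta)=\sum_{e\in T}\psi_e(a)\,u_e,\tag{8}$$
put $\psi_e=0$ outside $T$, and set
$$P_t(h'|h,a,c)=\frac{b_{t,e}+\psi_e(a)}{c_h},\qquad e=(h,h').\tag{9}$$
The remaining probability is that of staying in $h$. Thus the flows cancel the current error, and action 1 writes a digit.

These are valid probabilities. For $h\in I$, fact (b) gives $\psi_e=O(\tau_t)=o(M_t)$, and $c_h=(1+o(1))d_hM_t$. So (9) equals $(1+o(1))\kappa\phi_e/d_h$. For $h\in J$, we have $\psi_e=O(n/L^3)$ and $c_h=\Theta(n)$, so (9) is $\Theta(L^{-2})$. Since $\kappa\le1/R$, the probability of staying is at least $1/3$.

Outside the cells, and at time $H$, give each edge probability $L^{-2}$. The model is $(G,\alpha)$-structured with $\alpha=\Omega(L^{-2})$. It has fixed directions, because $\xi_t$ is a multiple of one of the $g_j$.

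A follower receives 1 if its action equals the leader's, and 0 otherwise. Copying the leader is always optimal. Together with an optimal policy of the leader's resulting MDP, this gives a deterministic exact equilibrium.

**Proposition 7** *For a sufficiently small constant $\varepsilon_0$, let the followers use the policies of any $\varepsilon_0$-equilibrium. Starting from $\sigma^1$, under any leader policy, with probability $1-o(1)$ the count always lies in the cell determined by the leader's past actions.*

**Proof:** A follower can obtain 1 at every step. At every $(t,\sigma,a^L)$, it therefore copies the leader with probability at least $1-\varepsilon_0$.

Suppose $c$ lies in the cell of $\zeta$. Each $\psi_e$ is affine in $a$ with slope $O(\tau_t)$. By (8) and (9), the mean of the next count is
$$\mu_{t+1}+\zeta+a^L\xi_t+O(\varepsilon_0\tau_t).$$
For small $\varepsilon_0$, the last term is at most $\tau_{t+1,j}/8$ in each coordinate $j$.

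Each follower changes a coordinate by $O(1)$, independently of the others. We bound the probability of a fluctuation larger than $\tau_{t+1,j}/8$ by Hoeffding's inequality. For $j\le j_0$, it is $e^{-\Omega(L^2)}$, because $\tau_{t+1,j}\ge L\sqrt n$. For $j>j_0$, only the $O(M_t)$ followers in $I$ contribute, by fact (a). The probability is then
$$e^{-\Omega(\tau_t^2/M_t)}=e^{-\Omega(\tau_t/L^3)}=e^{-\Omega(L^2)}.$$
A union bound over coordinates and times concludes. □

### 5.3 Proof of Theorem 2

#### 5.3.1 Arbitrary rewards

Choose a final codeword $\zeta^*$ uniformly at random. The leader receives 1 at time $H$ in the cell of $\zeta^*$, and 0 otherwise. Take $\varepsilon_0<1/4$.

By Proposition 7, the leader can obtain $1-o(1)$ by spelling $\zeta^*$. It obtains $o(1)$ after a wrong first action. In every $\varepsilon_0$-equilibrium, it therefore plays the first bit of $\zeta^*$ with probability greater than $1/2$. A correct output reveals this bit.

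Consider an algorithm making at most $D$ queries, and fix its random draws. Run it, for at most $D$ queries, on the *null model* in which the leader's reward is always 0. It touches at most $D$ final cells. If the cell of $\zeta^*$ is not among them, the run on the true model is identical. Each first bit belongs to half of the codewords, so the success probability is at most $1/2+D/W$.

Averaging over the draws, success probability $2/3$ requires $D\ge W/6$. Equation (7) gives the bound.

#### 5.3.2 Lipschitz models

Use the construction with $J=S$. This is allowed, since maximality of $J$ served only to show that $|J|\ge2$ and that every state reaches $J$. Put $\tau=L\sqrt n$. Writing stops at the first time $t_0$ with $\tau_{t_0}<\tau$. There are then $n^{(k-1)/2}/L^{O(1)}$ codewords.

We replace the hidden reward by a small displacement, which later steps amplify. For $t>t_0$, use just two codewords,
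$$0\quad\text{and}\quad\pi_t=2^{t-t_0-1}\tau g_1,$$
with resolution $\tau$. Let $H=O(L)$ now be the first time with $z_1(\pi_H)\ge n/L^3$.

At step $t_0$, the successor of $\zeta^*$ is $\pi_{t_0+1}$, and that of every other codeword is 0. At later steps, the successor of $\zeta$ is $2\zeta$. For a codeword with successor $\zeta'$, replace the left side of (8) by $\zeta'-(c-\mu_t)$. It is still $O(n/L^3)$, so the validity of (9) and the proof of Proposition 7 are unchanged.

The leader's final reward is
$$2\,\frac{z_1(c-\mu_H)}{z_1(\pi_H)}-\frac12,$$
truncated to $[0,1]$. It is 0 on the cell of 0 and 1 on the cell of $\pi_H$, and it is $O(L^3)$-Lipschitz in $c/n$.

It remains to define the transitions between cells. Start with the null model, in which every codeword at $t_0$ has successor 0. Each $\psi_e(0)$ is $O(1)$-Lipschitz in $c$ on the union of the cells:

- within a cell it is affine with bounded slope, and at time $t_0$ one affine formula covers all cells;
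- before $t_0$ its values are $O(\tau_t)$, and cells are $\Omega(\tau_t)$ apart;
- after $t_0$ its values are $O(\|\pi_t\|)$, and the two cells are $\Omega(\|\pi_t\|)$ apart.

Extend it to all counts with the same Lipschitz constant and the same bounds, by McShane's extension followed by truncation. Keep $\psi_e(1)-\psi_e(0)$ constant in $c$, and replace the denominator in (9) by $\max(c_h,n/(4k))$.

To obtain the model of $\zeta^*$, add at time $t_0$, on the edge with vector $g_1$, the flow
$$\tau\cdot\max\Big(0,\ \min\Big(1,\ 2-\frac4\tau\max_j|z_j(c-\mu_{t_0}-\zeta^*)|\Big)\Big).$$
This function is $O(1)$-Lipschitz in $c$, equals $\tau$ on the cell of $\zeta^*$, and vanishes on the other cells. The resulting probabilities are $O(1)$-Lipschitz in $c/n$, are $\Theta(L^{-2})$ on every edge, and have fixed directions.

Different codewords alter the null model on disjoint sets of queries. The argument of Section 5.3.1 therefore applies again. □

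## 6 Case study

The model of Porcine Reproductive and Respiratory Syndrome in [12] has five herd states, $\mathsf S,\mathsf S_b,\mathsf I,\mathsf I_0,\mathsf I_C$, and edges
$$\mathsf S\to\mathsf S_b,\quad\mathsf S\to\mathsf I,\quad\mathsf S_b\to\mathsf I,\quad\mathsf I\to\mathsf I_0,\quad\mathsf I_0\to\mathsf I_C,\quad\mathsf I_C\to\mathsf S.$$
Each farmer bears the losses and costs of their own herd. We measure the leader's reward per herd, rescale rewards to $[0,1]$, and duplicate the action in states that have only one. For the three parameter sets in [12, Table 2], Definition 2 holds with $\alpha=0.0025$.

Management moves probability only from $\mathsf S$ to $\mathsf S_b$, from $\mathsf I$ to $\mathsf I_0$, or from $\mathsf I_C$ to $\mathsf S$. The model thus has fixed directions.

The graph is strongly connected, so $\lambda(G)=2$. No state is absorbing, so every component counted by $w(J)$ has at least two vertices, and $w(J)\le2$. The set $J=\{\mathsf S,\mathsf I_0\}$ has $|N(J)|=5$ and $w(J)=2$. Hence $\lambda^*(G)=5/2$.

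An $\varepsilon$-equilibrium can therefore be evaluated at $D$ regular counts in time $\tilde O(n^2+D)$, and at $D$ arbitrary counts in time $\tilde O(n^{5/2}+D)$. The reduced model has $\Theta(n^4)$ states. By Theorem 2, the exponent 2 cannot be improved for the class of models on this graph. The lower bound says nothing about these three particular instances.

## 7 Concluding remarks and future work

For $(G,\alpha)$-structured LF-MDPs, $\lambda(G)$ is the optimal query exponent of approximate equilibria at regular counts. With fixed directions, it is also the optimal time exponent. Sparsity matters through the way it lets the population split into separate closed groups. Simulation reduces the dependence on $n$ but cannot remove it at a cost polynomial in the other parameters, even for Lipschitz models.

The result is asymptotic. The polynomial factors in $H$, $1/\varepsilon$ and $1/\alpha$ have high degree, and we do not claim that the algorithm is competitive for the population sizes tested in [12].

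Three questions remain open. The first is whether the time can match the query bound without fixed directions. The second is the exact exponent at irregular counts, which lies between $\lambda(G)$ and $\lambda^*(G)$. The third is the exponent when followers cannot stay in some states, as in models with deterministic ageing.

## REFERENCES

[1] E. Anand and I. Karmarkar, 'Learning approximate Nash equilibria in cooperative multi-agent reinforcement learning via mean-field subsampling', arXiv:2603.03759, (2026).

[2] J. L. Bentley, 'Multidimensional divide-and-conquer', *Communications of the ACM*, **23**(4), 214–229, (1980).

[3] C.-S. Chow and J. N. Tsitsiklis, 'The complexity of dynamic programming', *Journal of Complexity*, **5**, 466–488, (1989).

[4] K. Cui, G. Dayanıklı, M. Laurière, M. Geist, O. Pietquin, and H. Koeppl, 'Learning discrete-time major-minor mean field games', in *Proceedings of AAAI*, (2024).

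[5] C. Daskalakis, G. Kamath, and C. Tzamos, 'On the structure, covering, and learning of Poisson multinomial distributions', in *Proceedings of FOCS*, (2015). arXiv:1504.08363.

[6] C. Daskalakis and C. H. Papadimitriou, 'Approximate Nash equilibria in anonymous games', *Journal of Economic Theory*, **156**, 207–245, (2015).

[7] F. Höfer, H. M. Soner, and A. Yılmaz, 'Markov perfect equilibria in discrete finite-player and mean-field games', arXiv:2507.04540, (2025).

[8] M. Kearns, Y. Mansour, and A. Y. Ng, 'A sparse sampling algorithm for near-optimal planning in large Markov decision processes', *Machine Learning*, **49**, 193–208, (2002).

[9] M. Kearns, Y. Mansour, and S. Singh, 'Fast planning in stochastic games', in *Proceedings of UAI*, (2000).

[10] W. B. Powell, *Approximate Dynamic Programming*, Wiley, 2007.

[11] J. Rust, 'Using randomization to break the curse of dimensionality', *Econometrica*, **65**(3), 487–516, (1997).

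[12] R. Sabbadin and A.-F. Viet, 'Leader-follower MDP models with factored state space and many followers – followers abstraction, structured dynamics and state aggregation', in *Proceedings of ECAI*, (2016). doi:10.3233/978-1-61499-672-9-116.

[13] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[14] K. Tharakunnel and S. Bhattacharyya, 'Leader-follower semi-Markov decision problems: theoretical framework and approximate solution', in *Proceedings of IEEE ADPRL*, pp. 111–118, (2007).

[15] G. Valiant and P. Valiant, 'A CLT and tight lower bounds for estimating entropy', *Electronic Colloquium on Computational Complexity*, TR10-179, (2010).

[16] B. Yardim, A. Goldman, and N. He, 'When is mean-field reinforcement learning tractable and relevant?', arXiv:2402.05757, (2024).

[17] A. B. Z. Zhang and I. Gurvich, 'A low-rank approximation for MDPs via moment coupling', arXiv:2009.08966, (2020).
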